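\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Recovering Free Real and Imaginary Parts\\ from the Brown Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the Brown measure of $x+iy$, where $x$ and $y$ are bounded, self-adjoint and free, determines the distributions of both $x$ and $y$. More generally, the Brown measure determines the $*$-distribution within the class of bounded operators whose free $*$-cumulants are symmetric in their arguments. It follows that free additive convolution extends from the real line to the planar measures that arise as Brown measures of such operators. The main tool is a fully nonlinear elliptic equation for the regularized logarithmic potential, which we obtain by inverting the $2\times2$ matrix-valued Cauchy transform. Under a norm bound, the recovery of the laws of $x$ and $y$ is stable with a logarithmic modulus of continuity, and this modulus is optimal. On the whole class, the usual $\eps$-regularization of the potential has a local $L^1$ error of order $\eps$, uniformly in the operator.
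\end{abstract}

\section{Introduction}

The distribution of the sum of two free self-adjoint operators $x$ and $y$ is the free additive convolution of their distributions, and it does not remember the summands. For instance, if $x$ and $y$ are centered semicircular with variances $t$ and $1-t$, then $x+y$ is a standard semicircular for every $t\in(0,1)$. Now replace $x+y$ by $x+iy$. This operator is not normal, and the role of its eigenvalue distribution is played by the \emph{Brown measure}. In our example the Brown measure is uniform on an ellipse with semi-axes $2t$ and $2(1-t)$, so $t$ has become visible.

There is little reason to expect this for general $x$ and $y$. Eigenvalues usually say very little about a non-normal operator: a nilpotent matrix has the same Brown measure as the zero matrix. The holomorphic moments of the Brown measure of $x+iy$ reveal only the combinations $\kappa_n(x)+i^n\kappa_n(y)$ of free cumulants, which do not even separate the two variances. Nevertheless, we show that for bounded $x$ and $y$ the full Brown measure always determines both distributions.

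\paragraph{Related literature.} Olver and Nadakuditi~\cite{ON} and Cortinovis and Ying~\cite{CY} compute free convolutions on the real line by inverting the Cauchy transform, and they locate its range by a sign test on the imaginary part of the inverse. The work~\cite{CY} asks whether this approach extends to operator-valued free probability. We follow it in the $2\times 2$ setting that governs Brown measures, where the quantity in the sign test gives rise to a differential equation; see Remark~\ref{rmk:compare}.

Previous work on $x+iy$ concerns the forward problem of finding the Brown measure. Jarosz and Nowak~\cite{JN} gave a non-rigorous recipe, and Belinschi, \'Sniady and Speicher~\cite{BSS} gave an algorithm based on regularization and subordination; see~\cite{CKMYZ} for recent results on polynomials in semicircular variables. Formulas are available when $y$ is semicircular~\cite{HH}, when $y$ is free Poisson and $x$ satisfies additional assumptions~\cite{LNSZ}, and when both variables take two values~\cite{Zhou}. The PDE method of Driver, Hall and Kemp~\cite{DHK}, used in~\cite{HH}, relies on a first-order Hamilton--Jacobi equation along a free Brownian motion. Our equation is of second order and has no time variable.

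The closest precedent for our inverse result is the theorem of Haagerup and Larsen~\cite{HL}, by which an $R$-diagonal operator is determined by its Brown measure. It yields a convolution of rotation-invariant Brown measures~\cite{KT,COR}, and it rests on an explicit radial formula. We are not aware of an earlier uniqueness result for general pairs $x,y$.

\paragraph{Contributions.} We call a bounded operator \emph{freely normal} if its free $*$-cumulants are invariant under permutations of their arguments. The class contains all complex linear combinations of bounded free self-adjoint variables, and it is closed under free sums. Our main result, Theorem~\ref{thm:main}, states that two freely normal operators with the same Brown measure have the same $*$-distribution. In particular, the Brown measure of a free sum of freely normal operators depends only on the Brown measures of the summands (Corollary~\ref{cor:conv}).

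The proof shows that, for freely normal $a$, the function $L(\lambda,\eps)=\frac12\tau\log(|\lambda-a|^2+\eps^2)$ of three real variables solves
\[
\Tr\,(D^2L)^{-1}=\frac{\eps}{\partial_\eps L}
\]
almost everywhere in the half-space $\eps>0$, and that this equation has a maximum principle. The boundary value of $L$ is the logarithmic potential of the Brown measure. Hence the Brown measure determines the singular value distribution of every shift $\lambda-a$, and from these we read off the cumulants.

The maximum principle also gives estimates. For free self-adjoint $x,y$ of norm at most one, an error $\beta$ in the Brown measure of $x+iy$ causes an error $O(1/\log(1/\beta))$ in their laws, both in the Wasserstein distance, and this rate is optimal (Theorem~\ref{thm:log}). For freely normal operators, the regularization used to compute Brown measures has an $O(\eps)$ error with an absolute constant (Theorem~\ref{thm:reg}).

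\paragraph{Outline.} Section~\ref{sec:prelim} collects definitions and known facts. We derive the equation and its maximum principle in Section~\ref{sec:pde} and prove the main theorem in Section~\ref{sec:recovery}. Section~\ref{sec:error} contains the error estimates, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} lists some open questions. Two proofs are deferred to the appendices.

\section{Preliminaries on Brown measures}\label{sec:prelim}

All operators are bounded and belong to von Neumann algebras with a faithful normal tracial state $\tau$.

\paragraph{Notation.} We identify $\C$ with $\R^2\times\{0\}\subset\R^3$ and write $p=(\lambda,\eps)$ for a point of $\R^3=\C\times\R$. The open half-space $\eps>0$ is $\R^3_+$, and $e_3$ is the vertical unit vector. A dot denotes the Euclidean inner product. We write $\Tr$ for the trace of a matrix, $\tr=\frac12\Tr$ for $2\times2$ matrices, and $\sigma_2$ for the second elementary symmetric function of the eigenvalues. The $1$-Wasserstein distance is $d_W$, and $|D|$ is the area of $D\subset\C$. Free cumulants are denoted by $\kappa_n$; see~\cite{NS}. The letters $C$ and $C_1$ denote absolute constants, which may change from line to line.

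\subsection{The regularized potential}

\begin{definition}
For an operator $a$, let $a_\lambda=\lambda-a$ and
\[
L_a(\lambda,\eps)=\tfrac12\,\tau\log\left(a_\lambda^*a_\lambda+\eps^2\right),\qquad U_a(\lambda)=\lim_{\eps\downarrow0}L_a(\lambda,\eps).
\]
The Brown measure $\mu_a$ is the unique probability measure on $\C$ such that
\[
U_a(\lambda)=\int\log|\lambda-\zeta|\dd\mu_a(\zeta)\qquad\text{for all }\lambda\in\C.
\]
\end{definition}

We refer to~\cite{Brown,HS} for its existence. The measure $\mu_a=\frac1{2\pi}\Delta U_a$ is supported in the spectrum of $a$, and it is the spectral distribution when $a$ is normal. We set $L_a(\lambda,0)=U_a(\lambda)$. The next lemma is standard and is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:basic}
Every operator $a$ has the following properties.
\begin{enumerate}
\item[(i)] $L_a$ is real analytic on $\R^3_+$ and upper semicontinuous on its closure.
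\item[(ii)] On $\R^3_+$ we have $0<\partial_\eps L_a\le1/\eps$ and $\Delta_\lambda L_a>0$.
\item[(iii)] If $|p|>\|a\|$, the spectrum of $a_\lambda^*a_\lambda+\eps^2$ lies between $(|p|-\|a\|)^2$ and $(|p|+\|a\|)^2$. In particular, $L_a(p)-\log|p|\to0$ as $|p|\to\infty$.
\item[(iv)] On $\R^3_+$ we have $\frac12\int\log(|\lambda-\zeta|^2+\eps^2)\dd\mu_a(\zeta)\le L_a(\lambda,\eps)$.
\end{enumerate}
\end{lemma}

\subsection{Freely normal operators}

An operator is normal exactly when its $*$-moments do not depend on the order of the factors. We impose the same condition on the free cumulants.

\begin{definition}
An operator $a$ is \emph{freely normal} if, for every $n$, the multilinear form $\kappa_n$ is symmetric on the linear span of $a$ and $a^*$.
\end{definition}

Write $a=x_1+ix_2$ with $x_1,x_2$ self-adjoint and not necessarily free. For freely normal $a$, the $*$-distribution is determined, through polarization, by the real homogeneous polynomials
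\[
P_{a,n}(u)=\kappa_n(u_1x_1+u_2x_2,\ldots,u_1x_1+u_2x_2),\qquad u\in\R^2.
\]
The $n$-th powers of $n+1$ pairwise non-proportional linear forms on $\R^2$ are a basis of the homogeneous polynomials of degree $n$. So there are real numbers $\alpha_l$ and unit vectors $c_l\in\R^2$, depending on $n$, such that
\begin{equation}\label{eq:waring}
P_{a,n}(u)=\sum_l\alpha_l\,(c_l\cdot u)^n,\qquad \kappa_n(x_{j_1},\ldots,x_{j_n})=\sum_l\alpha_l\,c_{l,j_1}\cdots c_{l,j_n}.
\end{equation}
The second identity is the polarization of the first, and it is where symmetry is used.

\begin{example}[Free sums]\label{ex:sums}
If $x$ is self-adjoint and $c,c'\in\C$, then $cx+c'$ is freely normal. Cumulants of $*$-free operators add, so a sum of $*$-free freely normal operators is freely normal. This covers $\sum_jc_jx_j$ for free self-adjoint $x_j$, and in particular $x+iy$.
\end{example}

\begin{example}[Compound free Poisson]\label{ex:poisson}
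Let $s$ be a standard semicircular that is $*$-free from a normal operator $z$. The free $*$-cumulants of $szs$ are the $*$-moments of $z$~\cite{NS96}. Hence $szs$ is freely normal.
\end{example}

\subsection{The matrix-valued Cauchy transform and R-transform}

For $c\in\C$ and $p=(\lambda,\eps)\in\R^3$, set
\[
\gamma(c)=\begin{pmatrix}0&c\\\bar c&0\end{pmatrix},\qquad B(p)=\gamma(\lambda)+i\eps I.
\]
The map $B$ is real linear, and
\begin{equation}\label{eq:B}
B(p)^*B(p)=|p|^2I,\qquad \tr\left(B(p)B(v)^*\right)=p\cdot v.
\end{equation}
Let $\gamma_1=\gamma(1)$, $\gamma_2=\gamma(i)$, and let $X=\gamma_1\otimes x_1+\gamma_2\otimes x_2$ be the Hermitization of $a=x_1+ix_2$. Its Cauchy transform is $G(B)=(\mathrm{id}\otimes\tau)[(B-X)^{-1}]$. As recalled in Appendix~\ref{app:A},
\begin{equation}\label{eq:Ggrad}
G(B(p))=B(\nabla L_a(p))^*\qquad\text{if }p\in\R^3_+\text{ or }|p|>\|a\|.
\end{equation}
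The R-transform of $X$ is $R(W)=\sum_{n\ge1}R_n(W)$, where
\[
R_n(W)=\sum_{j_1,\ldots,j_n\in\{1,2\}}\kappa_n(x_{j_1},\ldots,x_{j_n})\,\gamma_{j_1}W\gamma_{j_2}\cdots W\gamma_{j_n}.
\]

\begin{theorem}[{see \cite[Chapter 9]{MS}}]\label{thm:R}
Let $\|a\|\le M$. The series $R(W)$ converges locally uniformly for $\|W\|<1/(32M)$, and
\[
B\,G(B)=I+R(G(B))\,G(B)\qquad\text{if }\|B^{-1}\|\le1/(64M).
\]
\end{theorem}

This is Voiculescu's identity between power series in $B^{-1}$. The radii follow from the bound $|\kappa_n(x_{j_1},\ldots,x_{j_n})|\le(16M)^n$ in~\cite[Lecture 13]{NS} and from $\|G(B)\|\le\|B^{-1}\|/(1-M\|B^{-1}\|)$.

\section{An elliptic equation for the regularized potential}\label{sec:pde}

Throughout this section, $a$ is freely normal and $\|a\|\le M$. We first invert $\nabla L_a$ near infinity. We then show that the inverse is the gradient of a solution of a linear equation, and we transfer that equation to $L_a$.

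\subsection{Inverting the Cauchy transform}

Let $T_n$ be the Chebyshev polynomial of the first kind. For a unit vector $c\in\C$ and $w\in\R^3$, put $s=c\cdot w$ and $r=\sqrt{|w|^2-s^2}$, and define the homogeneous polynomial
\[
Z_n(w;c)=\mathrm{Re}\,(s+ir)^n=|w|^n\,T_n\!\left(\frac{c\cdot w}{|w|}\right).
\]
With $\alpha_l$ and $c_l$ as in~\eqref{eq:waring}, let
\[
\Phi_{a,n}(w)=\sum_l\alpha_lZ_n(w;c_l),\qquad \Phi_a(w)=\sum_{n\ge1}\frac1n\Phi_{a,n}(w).
\]

\begin{lemma}\label{lem:inverse}
The polynomials $\Phi_{a,n}$ do not depend on the choice of~\eqref{eq:waring}, and $\Phi_a$ is real analytic on the ball $|w|<1/(32M)$. If $p\in\R^3_+$ and $|p|\ge64M$, then $w=\nabla L_a(p)$ lies in this ball and
\begin{equation}\label{eq:inverse}
p=\frac{w}{|w|^2}+\nabla\Phi_a(w).
\end{equation}
\end{lemma}

\begin{proof}
Let $W=B(w)^*$. The matrix $\gamma(c)W$ has trace $2c\cdot w$ and determinant $|w|^2$. Its eigenvalues are therefore $s\pm ir$, and $\tr[(\gamma(c)W)^n]=Z_n(w;c)$. By~\eqref{eq:waring},
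\[
R_n(W)=\sum_l\alpha_l\,(\gamma(c_l)W)^{n-1}\gamma(c_l).
\]
Thus $\Phi_{a,n}(w)=\tr(R_n(W)W)$, which does not involve the decomposition. Since $W$ is linear in $w$ and $\|W\|=|w|$, the series for $\Phi_a$ converges locally uniformly on a complex neighborhood of the stated ball. Differentiating $\tr[(\gamma(c_l)W)^n]$ in a direction $v\in\R^3$ and summing gives
\[
v\cdot\nabla\Phi_a(w)=\tr\left(R(W)B(v)^*\right).
\]
Now let $w=\nabla L_a(p)$. By~\eqref{eq:Ggrad} we have $W=G(B(p))$, so $|w|\le1/(|p|-M)$. Also $w\ne0$ by Lemma~\ref{lem:basic}(ii), and $W^{-1}=B(w/|w|^2)$ by~\eqref{eq:B}. Theorem~\ref{thm:R} then reads $B(p)=B(w/|w|^2)+R(W)$. Multiplying by $B(v)^*$ and taking the trace proves~\eqref{eq:inverse}.
\end{proof}

That non-Hermitian R-transforms derive from a single scalar function also appears in~\cite{BP}. The special form of $\Phi_a$ is what gives the next result.

\subsection{The equation and its ellipticity}

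We call a real symmetric $3\times3$ matrix \emph{Lorentzian} if it has two positive eigenvalues and one negative eigenvalue.

\begin{theorem}\label{thm:pde}
Let $a$ be freely normal. Then
\begin{equation}\label{eq:poly}
\partial_\eps L_a\cdot\sigma_2(D^2L_a)=\eps\,\det D^2L_a\qquad\text{on }\R^3_+.
\end{equation}
The set $N_a\subset\R^3_+$ where $D^2L_a$ is singular has measure zero. Outside $N_a$, the matrix $D^2L_a$ is Lorentzian and
\begin{equation}\label{eq:pde}
\Tr\,(D^2L_a)^{-1}=\frac{\eps}{\partial_\eps L_a}.
\end{equation}
\end{theorem}

\begin{proof}
The variables $(s,r)$ are cylindrical coordinates around the horizontal axis $\R c$. If $f$ is harmonic as a function of $(s,r)$, then, as a function of $w\in\R^3_+$, it satisfies $\Delta f=f_r/r$ and $\partial_3f=w_3f_r/r$. Hence
\begin{equation}\label{eq:linear}
w_3\,\Delta f=\partial_3f.
\end{equation}
This equation does not depend on $c$. It holds for every $Z_n(\cdot\,;c)$ and for $\log|w|=\mathrm{Re}\log(s+ir)$, and so it holds for $\Psi(w)=\log|w|+\Phi_a(w)$.

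For large $|p|$, Lemma~\ref{lem:inverse} says that $\nabla\Psi(w)=p$ at $w=\nabla L_a(p)$. Differentiating, we get $D^2\Psi(w)\,D^2L_a(p)=I$. Therefore
\[
\Tr\,(D^2L_a)^{-1}=\Delta\Psi(w)=\frac{\partial_3\Psi(w)}{w_3}=\frac{\eps}{\partial_\eps L_a}.
\]
Multiplying by $\partial_\eps L_a\det D^2L_a$ gives~\eqref{eq:poly} for large $|p|$, and real analyticity extends it to $\R^3_+$. The analytic function $\det D^2L_a$ is not identically zero, so $N_a$ is a null set. Equation~\eqref{eq:pde} follows outside $N_a$.

It remains to find the signature. Let $h_1\le h_2\le h_3$ be the eigenvalues of $D^2L_a$. Since $\Delta_\lambda L_a>0$, we have $h_3>0$ everywhere. Consider the relatively closed set
\[
S=\{p\in\R^3_+:h_1(p)\le0\le h_2(p)\}.
\]
As $w\to0$, we have $|w|^2D^2\Psi(w)=I-2ww^T/|w|^2+O(|w|^2)$, which is Lorentzian. So $S$ contains all points with large $|p|$.

We claim that $S$ is open. Points of $S\setminus N_a$ are clearly interior. At a point $q\in N_a$, equation~\eqref{eq:poly} and $\partial_\eps L_a>0$ give $\sigma_2=\det=0$, so $h_1(q)=h_2(q)=0$. In particular $N_a\subset S$. At points outside $N_a$ that are close to $q$, the eigenvalues $h_1$ and $h_2$ are small, while
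\[
\frac1{h_1}+\frac1{h_2}=\frac{\eps}{\partial_\eps L_a}-\frac1{h_3}
\]
is bounded. This forces $h_1$ and $h_2$ to have opposite signs. Thus $q$ is interior to $S$, and by connectedness $S=\R^3_+$.
\end{proof}

\begin{remark}[Comparison with~\cite{ON,CY}]\label{rmk:compare}
Let $a$ be self-adjoint, with scalar Cauchy transform $G_\mu$. On the plane $w_2=0$, formula~\eqref{eq:inverse} is the expression for $G_\mu^{-1}(\omega)$ in terms of the R-transform, at $\omega=w_1-iw_3$. The right-hand side of~\eqref{eq:pde} becomes $-\mathrm{Im}\,G_\mu^{-1}(\omega)/\mathrm{Im}\,\omega$, whose sign is the test in~\cite[Theorem 3.2]{CY}. Here we invert only near infinity, so we need no global invertibility and no regularity of the measures. Equation~\eqref{eq:linear} is the Laplace equation of hyperbolic space. Its relation to holomorphic functions of $s+ir$ is classical in quaternionic analysis; see~\cite{Leutwiler}.
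\end{remark}

\subsection{The maximum principle}

If $H\le H'$ are both Lorentzian, their ordered eigenvalues satisfy $h_j\le h_j'$, and $h_j,h_j'$ have the same sign. Hence
\begin{equation}\label{eq:mono}
\Tr H^{-1}\ge\Tr\,(H')^{-1}.
\end{equation}
In this sense~\eqref{eq:pde} is elliptic.

\begin{definition}
A function $V\in C^2(D)$ on an open set $D\subset\R^3_+$ is a \emph{supersolution} if $\partial_\eps V>0$ and, at almost every point, $D^2V$ is Lorentzian and $\Tr\,(D^2V)^{-1}\ge\eps/\partial_\eps V$.
\end{definition}

\begin{lemma}\label{lem:max}
Let $a$ be freely normal and let $D\subset\R^3_+$ be bounded and open. Let $V$ be continuous on $\overline D$ and a supersolution in $D$. Then the maximum of $L_a-V$ over $\overline D$ is attained on $\partial D$.
\end{lemma}

\begin{proof}
We avoid the degenerate points by a linear perturbation, as in the lemma of Alexandrov and Jensen~\cite[Appendix]{CIL}. The function $u=L_a-V$ is upper semicontinuous on $\overline D$. Suppose that $u(p_0)>\max_{\partial D}u$ for some $p_0\in D$. For every small $\xi\in\R^3$, the function $u(p)-\xi\cdot p$ then attains its maximum at a point $q\in D$, where
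\[
\nabla u(q)=\xi,\qquad D^2L_a(q)\le D^2V(q).
\]
Let $N\subset D$ be the union of $N_a\cap D$ and the exceptional null set of $V$. Since $\nabla u$ is $C^1$, the set $\nabla u(N)$ is null. Choose a small $\xi\notin\nabla u(N)$ with $\xi_3>0$. Then $q\notin N$, and Theorem~\ref{thm:pde} and~\eqref{eq:mono} give, at $q$,
\[
\frac{\eps}{\partial_\eps L_a}=\Tr\,(D^2L_a)^{-1}\ge\Tr\,(D^2V)^{-1}\ge\frac{\eps}{\partial_\eps V}.
\]
This contradicts $\partial_\eps L_a=\partial_\eps V+\xi_3>\partial_\eps V>0$.
\end{proof}

\section{Recovering an operator from its Brown measure}\label{sec:recovery}

\begin{theorem}\label{thm:main}
Let $a$ and $b$ be bounded freely normal operators. If $\mu_a=\mu_b$, then $a$ and $b$ have the same $*$-distribution.
\end{theorem}

The proof reconstructs the $*$-distribution in two steps.

\subsection{Step 1: From the Brown measure to the regularized potential}

For a compactly supported probability measure $\mu$ on $\C$, let $\mathcal V(\mu)$ be the set of supersolutions $V$ in $\R^3_+$ that are continuous on the closed half-space and satisfy
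\[
V(\lambda,0)\ge\int\log|\lambda-\zeta|\dd\mu(\zeta)\quad\text{for all }\lambda,\qquad\liminf_{|p|\to\infty}\left(V(p)-\log|p|\right)\ge0.
\]

\begin{proposition}\label{prop:perron}
If $a$ is freely normal, then $L_a(p)=\inf\{V(p):V\in\mathcal V(\mu_a)\}$ for all $p\in\R^3_+$.
\end{proposition}

\begin{proof}
Let $V\in\mathcal V(\mu_a)$. Then $L_a-V\le0$ on the plane $\eps=0$, and $\limsup(L_a-V)\le0$ at infinity by Lemma~\ref{lem:basic}(iii). Applying Lemma~\ref{lem:max} to larger and larger half-balls gives $L_a\le V$.

Conversely, let $V_\delta(p)=L_a(p+\delta e_3)$ with $\delta>0$. By Theorem~\ref{thm:pde}, almost everywhere $D^2V_\delta$ is Lorentzian and $\Tr\,(D^2V_\delta)^{-1}=(\eps+\delta)/\partial_\eps V_\delta$. Together with Lemma~\ref{lem:basic}, this shows that $V_\delta\in\mathcal V(\mu_a)$. Finally, $V_\delta\downarrow L_a$ as $\delta\downarrow0$.
\end{proof}

\subsection{Step 2: From the regularized potential to the cumulants}

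\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:perron} gives $L_a=L_b$. By Lemma~\ref{lem:inverse}, the gradients of $\Phi_a$ and $\Phi_b$ agree on the image of $\{p\in\R^3_+:|p|>T\}$ under $\nabla L_a$, for large $T$. This image is open, because $D^2L_a$ is invertible there. By analyticity, $\Phi_{a,n}=\Phi_{b,n}$ for all $n\ge1$.

The leading coefficient of $T_n$ is $2^{n-1}$, so $Z_n(w;c)-2^{n-1}(c\cdot w)^n$ is divisible by $w_1^2+w_2^2+w_3^2$. Evaluating at the complex point $w=(u_1,u_2,i|u|)$, where this quadratic form vanishes, we obtain
\[
\Phi_{a,n}(u_1,u_2,i|u|)=2^{n-1}P_{a,n}(u),\qquad u\in\R^2.
\]
The same holds for $b$. Thus $P_{a,n}=P_{b,n}$ for all $n$, and the $*$-distributions coincide.
\end{proof}

\begin{corollary}\label{cor:xy}
Fix $c\in\C\setminus\R$. For bounded free self-adjoint $x$ and $y$, the Brown measure of $x+cy$ determines $\mu_x$ and $\mu_y$.
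\end{corollary}

\begin{proof}
The operator $a=x+cy$ is freely normal, and $x$ and $y$ are linear combinations of $a$ and $a^*$ with coefficients depending only on $c$.
\end{proof}

For $a=x+iy$ with $x,y$ free, we have
\begin{equation}\label{eq:Phixy}
\Phi_a(w)=\sum_{n\ge1}\frac{|w|^n}{n}\left(\kappa_n(x)\,T_n\!\left(\frac{w_1}{|w|}\right)+\kappa_n(y)\,T_n\!\left(\frac{w_2}{|w|}\right)\right).
\end{equation}
On a circle in the plane $w_2=0$, the contribution of $y$ is constant. So for small $\rho>0$ and $n\ge1$,
\begin{equation}\label{eq:contour}
\kappa_n(x)=\frac{2n}{\pi\rho^n}\int_0^\pi\Phi_a(\rho\cos\phi,0,\rho\sin\phi)\cos(n\phi)\dd\phi.
\end{equation}
A circle in the plane $w_1=0$ gives $\kappa_n(y)$ in the same way.

\subsection{A free additive convolution of planar measures}

Let $\mathcal B$ be the set of Brown measures of freely normal operators. By Example~\ref{ex:sums}, it contains every compactly supported probability measure that is carried by a straight line.

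\begin{corollary}\label{cor:conv}
There is a unique operation $\boxplus$ on $\mathcal B$ such that $\mu_{a+b}=\mu_a\boxplus\mu_b$ whenever $a$ and $b$ are freely normal and $*$-free. It is commutative, associative and cancellative. For measures on $\R$, it is the usual free additive convolution.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the map $\mu_a\mapsto(P_{a,n})_{n\ge1}$ is well defined on $\mathcal B$. It is injective, because the $*$-distribution determines the Brown measure. All the claims follow from $P_{a+b,n}=P_{a,n}+P_{b,n}$.
\end{proof}

\section{Error analysis}\label{sec:error}

We first study how an error in the Brown measure propagates through the two steps of the recovery. We then bound the error made in the forward direction, when $U_a$ is replaced by $L_a(\cdot,\eps)$.

\begin{theorem}[Error in the regularized potential]\label{thm:stab}
If $a$ and $b$ are freely normal, then
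\[
|L_a(\lambda,\eps)-L_b(\lambda,\eps)|\le\sqrt{\frac{2\,d_W(\mu_a,\mu_b)}{\eps}}\qquad\text{on }\R^3_+.
\]
\end{theorem}

\begin{proof}
Let $\beta=d_W(\mu_a,\mu_b)$ and $\delta>0$. The function $\zeta\mapsto\frac12\log(|\lambda-\zeta|^2+\delta^2)$ has Lipschitz constant $1/(2\delta)$. Using Lemma~\ref{lem:basic}(iv) for $b$, we get
\[
U_a(\lambda)\le\frac12\int\log(|\lambda-\zeta|^2+\delta^2)\dd\mu_a(\zeta)\le L_b(\lambda,\delta)+\frac{\beta}{2\delta}.
\]
Hence $L_b(\cdot+\delta e_3)+\beta/(2\delta)$ belongs to $\mathcal V(\mu_a)$. Proposition~\ref{prop:perron} and Lemma~\ref{lem:basic}(ii) give
\[
L_a(\lambda,\eps)\le L_b(\lambda,\eps+\delta)+\frac\beta{2\delta}\le L_b(\lambda,\eps)+\frac\delta\eps+\frac\beta{2\delta}.
\]
Take the infimum over $\delta$, and then exchange $a$ and $b$.
\end{proof}

The second step is less well conditioned. The following theorem, proved in Appendix~\ref{app:B}, gives its exact order.

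\begin{theorem}[Error in the recovered distributions]\label{thm:log}
Let $(x,y)$ and $(x',y')$ be two pairs of free self-adjoint operators of norm at most $1$. Let $\beta=d_W(\mu_{x+iy},\mu_{x'+iy'})$, and assume $0<\beta\le1/2$. Then
\[
|\kappa_n(x)-\kappa_n(x')|\le C^n\sqrt\beta\quad(n\ge1),\qquad d_W(\mu_x,\mu_{x'})\le\frac{C}{\log(1/\beta)},
\]
and the same bounds hold for $y$ and $y'$. Moreover, there are a constant $c_0>0$ and such pairs with arbitrarily small $\beta>0$ for which $d_W(\mu_x,\mu_{x'})\ge c_0/\log(1/\beta)$.
\end{theorem}

We turn to the regularization. In practice one computes the measure $\mu_{a,\eps}$ with density $\frac1{2\pi}\Delta_\lambda L_a(\cdot,\eps)$ for a small $\eps$; see~\cite{BSS}. For general operators, $\mu_{a,\eps}\to\mu_a$ at no uniform rate. For freely normal ones we can use a barrier.

\begin{lemma}\label{lem:barrier}
Let $a$ be freely normal. Suppose that for some $\theta\in\R$, $g,\lambda_0\in\C$ and $\delta>0$,
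\[
U_a(\lambda)\le\theta+g\cdot(\lambda-\lambda_0)+\frac{|\lambda-\lambda_0|^2}{2\delta^2}\qquad\text{for all }\lambda\in\C.
\]
Then $L_a(\lambda_0,\eps)\le\theta+3\eps/\delta$ for all $\eps>0$.
\end{lemma}

\begin{proof}
On the cylinder $D=\{|\lambda-\lambda_0|<T,\ 0<\eps<\delta\}$, consider
\[
V(\lambda,\eps)=\theta+g\cdot(\lambda-\lambda_0)+\frac{|\lambda-\lambda_0|^2-\eps^2}{2\delta^2}+\frac{3\eps}{\delta}.
\]
Its Hessian is $\delta^{-2}\mathrm{diag}(1,1,-1)$, and $\partial_\eps V\ge2/\delta$. Thus $\Tr\,(D^2V)^{-1}=\delta^2\ge\eps/\partial_\eps V$, and $V$ is a supersolution. By Lemma~\ref{lem:max}, $L_a-V$ attains its maximum on $\partial D$.

The maximum is not on the top face, where $\partial_\eps(L_a-V)\le1/\delta-2/\delta<0$. On the bottom face, $L_a-V\le0$ by assumption. On the lateral face, $L_a-V\le0$ for large $T$, since $L_a$ grows logarithmically. So $L_a\le V$ in $\overline D$, which proves the claim for $\eps\le\delta$. For $\eps>\delta$, the bound $\partial_\eps L_a\le1/\eps$ gives $L_a(\lambda_0,\eps)\le\theta+\frac52+\log(\eps/\delta)\le\theta+3\eps/\delta$.
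\end{proof}

\begin{theorem}[Error in the regularization]\label{thm:reg}
For every freely normal $a$, every $\eps>0$ and every bounded measurable set $D\subset\C$,
\begin{equation}\label{eq:reg}
0\le\int_D\left(L_a(\lambda,\eps)-U_a(\lambda)\right)\mathrm{d}^2\lambda\le C\,\eps\,|D|^{1/2}.
\end{equation}
Consequently, for $f\in C_c^2(\C)$,
\[
\left|\int f\dd\mu_{a,\eps}-\int f\dd\mu_a\right|\le C\,\eps\,\|\Delta f\|_\infty\,|\mathrm{supp}\,f|^{1/2}.
\]
\end{theorem}

\begin{proof}
Let $\mu=\mu_a$ and define
\[
A(\lambda_0)=\sup_{s>0}\left(\frac{\mu\{|\zeta-\lambda_0|\le s\}}{s^2}+\left|\int_{|\zeta-\lambda_0|>s}\frac{\mathrm{d}\mu(\zeta)}{(\zeta-\lambda_0)^2}\right|\right).
\]
The Hardy--Littlewood maximal operator and the maximal Beurling transform are of weak type $(1,1)$~\cite[Chapters I and II]{Stein}. Therefore
\begin{equation}\label{eq:weak}
|\{A>t\}|\le C/t\qquad\text{for all }t>0.
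\end{equation}
The cited bounds are for integrable functions. They pass to $\mu$ by Fatou's lemma, because $A$ is at most the lower limit of the corresponding functions for mollifications of $\mu$.

Fix $\lambda_0$ with $A=A(\lambda_0)<\infty$, and translate so that $\lambda_0=0$. Integration by parts gives
\[
\int_{|\zeta|\le s}\frac{\mathrm{d}\mu(\zeta)}{|\zeta|}\le2As,\qquad\int_{|\zeta|>s}\frac{\mathrm{d}\mu(\zeta)}{|\zeta|^3}\le\frac{3A}{s}.
\]
In particular, $U_a(0)$ and $\int\zeta^{-1}\dd\mu$ are finite. The function $E(z)=\log|1-z|+\mathrm{Re}\,z$ satisfies $E(z)\le2|z|$ for all $z$, and $E(z)\le-\frac12\mathrm{Re}\,z^2+\frac23|z|^3$ for $|z|\le\frac12$. Splitting the integral at $s=2|\lambda|$, we find
\[
U_a(\lambda)-U_a(0)+\mathrm{Re}\left(\lambda\int\frac{\mathrm{d}\mu(\zeta)}{\zeta}\right)=\int E(\lambda/\zeta)\dd\mu(\zeta)\le\left(8+\tfrac12+1\right)A|\lambda|^2.
\]
So Lemma~\ref{lem:barrier} applies with $\theta=U_a(0)$ and $\delta^{-2}=20A$. We obtain
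\[
0\le L_a(\lambda_0,\eps)-U_a(\lambda_0)\le14\,\eps\sqrt{A(\lambda_0)}.
\]
By~\eqref{eq:weak}, $\int_D\sqrt A\le\int_0^\infty\min\{|D|,C/t^2\}\dd t=2\sqrt{C|D|}$. This proves~\eqref{eq:reg}. The last claim follows by moving the Laplacian onto $f$.
\end{proof}

Let $\mathcal N_M$ be the set of $*$-distributions of freely normal operators of norm at most $M$, with the topology of convergence of $*$-moments. Let $\mathcal B_M$ be the set of their Brown measures, with the weak topology.

\begin{corollary}\label{cor:homeo}
The Brown measure is a homeomorphism from $\mathcal N_M$ onto $\mathcal B_M$. The convolution $\boxplus:\mathcal B_M\times\mathcal B_M\to\mathcal B_{2M}$ is continuous.
\end{corollary}

\begin{proof}
Suppose $a_k\to a$ in $\mathcal N_M$. For fixed $\eps>0$, polynomial approximation of the logarithm shows that $L_{a_k}(\cdot,\eps)\to L_a(\cdot,\eps)$ pointwise and locally boundedly. Since~\eqref{eq:reg} is uniform in $k$, we get $U_{a_k}\to U_a$ in $L^1_{\mathrm{loc}}$, and hence $\mu_{a_k}\to\mu_a$. The map is injective by Theorem~\ref{thm:main}. The space $\mathcal N_M$ is compact, by the GNS construction and because symmetry of cumulants passes to limits. So the map is a homeomorphism. The second claim follows because the $*$-moments of a free sum are polynomials in those of the summands.
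\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Three applications}

\begin{example}[The order in~\eqref{eq:reg} is optimal]
Let $x$ and $y$ be free centered semicirculars of variance $\frac12$, so that $a=x+iy$ is circular. By~\eqref{eq:Phixy}, $\Phi_a(w)=-w_3^2/2$. Identity~\eqref{eq:inverse} extends analytically to all of $\R^3_+$ and reads
\[
\lambda=\frac{w_1+iw_2}{|w|^2},\qquad\eps=w_3\left(\frac1{|w|^2}-1\right).
\]
Hence $|w|<1$, and for $|\lambda|<1$ we have $w_3^2=|w|^2-|\lambda|^2|w|^4\ge(1-|\lambda|^2)|w|^2$. As $\eps\downarrow0$, the second equation then forces $|w|\to1$, so $\partial_\eps L_a=w_3\to\sqrt{1-|\lambda|^2}$. By Fatou's lemma, the integral in~\eqref{eq:reg} over the unit disk is at least $(2\pi/3-o(1))\eps$.
\end{example}

\begin{example}[A converse to the circular law]
Let $x,y$ be free and self-adjoint. Suppose that $\mu_{x+iy}$ is invariant under a single rotation about the origin, by an angle $\theta\notin\frac\pi2\mathbb Z$. Then $x$ and $y$ are centered semicirculars of the same variance, possibly zero.

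Indeed, by Theorem~\ref{thm:main}, $x+iy$ and $e^{i\theta}(x+iy)$ have the same $*$-distribution. So each polynomial $\kappa_n(x)u_1^n+\kappa_n(y)u_2^n$ is invariant under the rotation. For $n\ge3$, the $n$-th powers of four pairwise non-proportional linear forms are independent, which gives $\kappa_n(x)=\kappa_n(y)=0$. The cases $n=1$ and $n=2$ give zero means and equal variances.
\end{example}

\begin{example}[Complex Marchenko--Pastur inversion]
In the setting of Example~\ref{ex:poisson}, Theorem~\ref{thm:main} shows that the Brown measure of $szs$ determines all $*$-moments of $z$. It therefore determines the spectral distribution of $z$, which can be any compactly supported probability measure on $\C$.
\end{example}

\subsection{Strengths and limitations of our results}

Our theorems allow atoms, singular parts, disconnected supports and non-invertible Cauchy transforms. Free normality, however, cannot be dropped. A normal operator distributed uniformly on the unit disk has the same Brown measure as a circular operator, so Theorem~\ref{thm:main} needs the hypothesis for both operators. Nilpotent Jordan blocks of growing size have Brown measure $\delta_0$ and converge in $*$-moments to a Haar unitary. Hence Theorem~\ref{thm:reg} and Corollary~\ref{cor:homeo} also fail for general operators.

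We treat only bounded operators, and we prove nothing about the eigenvalues of finite random matrices. Proposition~\ref{prop:perron} characterizes $L_a$ in terms of $\mu_a$, but we have not turned it into a numerical scheme.

\section{Conclusions}\label{sec:conclusions}

For bounded freely normal operators, the Brown measure is the boundary datum of an elliptic problem whose solution encodes the whole $*$-distribution. This gives uniqueness for the inverse problem, the optimal modulus of stability for $x+iy$, and a free convolution on a class of planar measures.

Three questions remain. The first is to describe $\mathcal B$ intrinsically, which is related to the solvability of the Dirichlet problem for~\eqref{eq:pde}. The second is to find a fast discretization of that problem. Combined with a quadrature rule for~\eqref{eq:contour}, it would give a practical recovery algorithm. The third is whether Theorem~\ref{thm:main} extends to unbounded operators, for which the expansion at infinity is not available.

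\appendix

\section{Proofs of the results in Section~\ref{sec:prelim}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:basic} and of~\eqref{eq:Ggrad}]
The operator $a_\lambda^*a_\lambda+\eps^2$ is a polynomial in $p$, and it is positive and invertible on $\R^3_+$. So $L_a$ is real analytic there. On the closed half-space, $L_a$ is the decreasing limit of the continuous functions $L_a(\cdot+e_3/k)$. This proves (i).

Put $Y=(a_\lambda^*a_\lambda+\eps^2)^{-1}$ and $\widetilde Y=(a_\lambda a_\lambda^*+\eps^2)^{-1}$. Differentiating, and using $1-a_\lambda Ya_\lambda^*=\eps^2\widetilde Y$, we obtain
\[
\partial_\eps L_a=\eps\,\tau(Y),\qquad2\partial_{\bar\lambda}L_a=\tau(a_\lambda Y),\qquad\Delta_\lambda L_a=2\eps^2\tau(\widetilde YY).
\]
This gives (ii). Next, $B(p)-X=H+i\eps$, where $H$ is the Hermitization of $a_\lambda$. Its inverse is $(H-i\eps)(H^2+\eps^2)^{-1}$, with $(H^2+\eps^2)^{-1}=\mathrm{diag}(\widetilde Y,Y)$. Applying $\tau$ entrywise gives~\eqref{eq:Ggrad}. Since $B(p)/|p|$ is unitary and $\|X\|=\|a\|$, the spectrum of $|B(p)-X|$ is within $\|a\|$ of $|p|$. This gives (iii).

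For (iv), we use the Weyl inequality $\int\log^+|\zeta|\dd\mu_b(\zeta)\le\tau(\log^+|b|)$, valid for every operator $b$~\cite{Brown,HS}. Apply it to $b=a_\lambda/r$ and integrate over $r$, using
\[
\tfrac12\log(t^2+\eps^2)=\log\eps+\int_0^\infty\log^+(t/r)\,\frac{2\eps^2r}{(r^2+\eps^2)^2}\dd r.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:log}}\label{app:B}

\paragraph{The upper bounds.} Let $a=x+iy$ and $b=x'+iy'$, so that $\|a\|,\|b\|\le2$. Let $L_t=(1-t)L_a+tL_b$ for $t\in[0,1]$. We compare $\Phi_a$ and $\Phi_b$ through the Legendre transform of $L_t$.

For $p\in\R^3$ with $|p|\ge10$, put $u=p/|p|^2$, so that $B(p)^{-1}=B(u)^*$. Expanding the resolvent in~\eqref{eq:Ggrad} gives $\nabla L_t(p)=u+Q_t(u)$. Here $Q_t$ is analytic in $u$ and affine in $t$, and for $|u|\le1/10$,
\[
|Q_t(u)|\le\sum_{k\ge1}2^k|u|^{k+1}\le\frac{|u|}4,\qquad\|DQ_t(u)\|\le\sum_{k\ge1}(k+1)5^{-k}=\frac9{16}.
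\]
Let $\rho=1/200$, and let $w\in\R^3_+$ with $|w|\le\rho$. By the contraction principle, $\nabla L_t(p)=w$ has a unique solution $p_t(w)=(\lambda_t,\eps_t)$ with $|p_t|\ge10$. It is smooth in $(t,w)$, and $|p_t|\ge3/(4|w|)\ge150$. The formula $\partial_\eps L_a=\eps\tau(Y)$ and Lemma~\ref{lem:basic}(iii) show that $\eps_t>0$ and
\[
\eps_t\ge w_3(|p_t|-2)^2\ge\frac{9\,w_3}{25\,|w|^2}.
\]
Define $\Lambda_t(w)=w\cdot p_t(w)-L_t(p_t(w))$. Then $\nabla_w\Lambda_t=p_t$ and $\partial_t\Lambda_t=(L_a-L_b)(p_t)$. By Lemma~\ref{lem:inverse}, the functions $\Lambda_0-\log|w|-\Phi_a$ and $\Lambda_1-\log|w|-\Phi_b$ are constant.

At $w=(\rho\cos\phi,0,\rho\sin\phi)$ with $0<\phi<\pi$, we have $\eps_t\ge\sin\phi$. Theorem~\ref{thm:stab} therefore gives
\[
|\Lambda_1(w)-\Lambda_0(w)|\le\sqrt{2\beta/\sin\phi}.
\]
This is integrable in $\phi$, and constants do not contribute to~\eqref{eq:contour}. Hence $|\kappa_n(x)-\kappa_n(x')|\le C^n\sqrt\beta$.

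The moment--cumulant formula has at most $4^n$ terms, and all cumulants of order $k$ are bounded by $16^k$. So the moments of order at most $n$ differ by at most $C^n\sqrt\beta$. We pass from moments to the Wasserstein distance as in~\cite{KV}. By Jackson's theorem, a $1$-Lipschitz function on $[-1,1]$ that vanishes at $0$ is within $C/n$ of a polynomial of degree $n$, whose coefficients are bounded by $C^n$. Thus, with some $C_1>1$,
\[
d_W(\mu_x,\mu_{x'})\le C/n+C_1^n\sqrt\beta.
\]
The choice $n=\lceil\log(1/\beta)/(4\log C_1)\rceil$ gives the stated bound. Exchanging $w_1$ and $w_2$ gives the bounds for $y$.

\paragraph{Optimality.} Fix a small absolute constant $\eta>0$, and let $N$ be large. Let $\nu_0$ and $\nu_1$ be the empirical measures of the points
\[
\eta\cos\frac{2k\pi}N\qquad\text{and}\qquad\eta\cos\frac{(2k+1)\pi}N,\qquad k=0,\ldots,N-1,
\]
respectively. Both come from trapezoidal rules that are exact for trigonometric polynomials of degree less than $N$, so their moments of order less than $N$ agree. A fixed fraction of the mass of $\nu_0$ is at distance at least $\eta/(CN)$ from the support of $\nu_1$. Therefore $d_W(\nu_0,\nu_1)\ge\eta/(CN)$.

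Let $x_t$ have distribution $(1-t)\nu_0+t\nu_1$. Let $y$ be a centered semicircular of variance $\frac14$ that is free from $x_t$, and put $a_t=x_t+iy$. By~\eqref{eq:Phixy},
\[
\Phi_{a_t}(w)=\tfrac18\left(2w_2^2-|w|^2\right)+\Phi_{x_t}(w).
\]
Since $\Phi_{x_t}(w)=\Phi_{x_t/\eta}(\eta w)$, this function is analytic near the ball $|w|\le3$, and $|\Delta\Phi_{x_t}|\le C\eta^2$ on that ball.

Let $\Omega$ be the connected component of $\{p\in\R^3_+:|\nabla L_{a_t}(p)|<3\}$ that contains all points with large $|p|$. Identity~\eqref{eq:inverse} extends to the closure of $\Omega$ in $\R^3_+$. By~\eqref{eq:linear}, its third component reads
\[
\frac\eps{w_3}=\frac1{|w|^2}-\frac14+\Delta\Phi_{x_t}(w).
\]
The right-hand side is negative when $|w|=3$, while the left-hand side is positive. So $\Omega$ has no boundary points in $\R^3_+$, and $\Omega=\R^3_+$. Comparing gradients and limits at infinity, we obtain on all of $\R^3_+$
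\begin{equation}\label{eq:legendre}
L_{a_t}(p)=w\cdot p-\log|w|-\Phi_{a_t}(w)-1,\qquad w=w_t(p):=\nabla L_{a_t}(p).
\end{equation}

For fixed $p$, the point $w_t(p)$ is continuous in $t$. The right-hand side of~\eqref{eq:inverse} has an invertible derivative at this point, with inverse $D^2L_{a_t}(p)$. So $w_t(p)$ is smooth in $t$ by the implicit function theorem. The expression in~\eqref{eq:legendre} is stationary in $w$, and hence
\[
\partial_tL_{a_t}(p)=-\sum_{n\ge1}\frac{\partial_t\kappa_n(x_t)}{n}\,Z_n(w_t(p);1).
\]
Here $\partial_t\kappa_n(x_t)=0$ for $n<N$. For all $n$, expressing cumulants through moments gives $|\partial_t\kappa_n(x_t)|\le(C\eta)^n$, and $|Z_n(w_t(p);1)|\le3^n$. For small $\eta$ we conclude that $|L_{a_1}-L_{a_0}|\le2^{-N}$ on $\R^3_+$. Letting $\eps\downarrow0$ gives $|U_{a_1}-U_{a_0}|\le2^{-N}$.

Both Brown measures are supported in the disk of radius $2$. Cutting off a $1$-Lipschitz test function and mollifying it at scale $h$ gives
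\[
\beta=d_W(\mu_{a_0},\mu_{a_1})\le Ch+C2^{-N}/h,\qquad0<h\le1.
\]
So $\beta\le C2^{-N/2}$, and $\beta>0$ by Corollary~\ref{cor:xy}. For large $N$ it follows that
\[
d_W(\nu_0,\nu_1)\ge\frac{\eta}{CN}\ge\frac{c_0}{\log(1/\beta)}.\tag*{$\square$}
\]

\end{document}
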